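# Completeness of the Generalized Independent Noise Condition for Linear Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Independent Noise (GIN) condition is used to locate latent variables and order them causally, on the assumption that the data come from a linear model with independent noise. We study the converse problem: how much of that model follows from the GIN conditions alone? Suppose that every latent variable of a hierarchical model has at least $m$ pure children. We show that any distribution with the covariance matrix and the GIN conditions of the model has cumulants of the form prescribed by the model at every order below $D(m)$, where $D(m)=3,4,6$ for $m=2,3,4$ and $D(m)=2^m-m-2$ for $m\ge5$. The bound is attained for every $m$. For an infinite cluster of indicators, GIN implies that the latent variables and independent noise terms exist. Finally, we consider the minimal tests used in cluster search, which combine $p+1$ of the $n$ children of $p$ latent variables. For $p\ge2$ and generic loadings, they certify the model up to order $\Theta(n^2/p)$. For $p=1$, they can miss a violation at order four, even with infinitely many children.

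## 1. Introduction

Causal discovery with latent variables relies on the constraints that a latent structure leaves in the observed distribution. One family of methods uses rank constraints on the covariance matrix (Silva et al., 2006; Sullivant et al., 2010). Another exploits non-Gaussianity, by testing whether a linear combination of some observed variables is independent of others. The Triad condition (Cai et al., 2019) is a test of this kind. Xie et al. (2020, 2024) extended it to the GIN condition, gave graphical criteria for it, and used it to recover latent hierarchical structures. Dai et al. (2022) generalized the condition further. Identifiability and equivalence within the linear non-Gaussian class were characterized by Adams et al. (2021) and Dai et al. (2026).

These results compare one linear model with another. When all variables are observed, the tests also verify the model: if each regression residual is independent of the preceding variables, then the residuals are the noise terms. With latent variables, a test involves only a mixture of several noise terms, and it is unclear what passing the tests establishes.

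Converse statements are known for other constraints. Tetrad equations, together with inequalities, characterize one-factor covariance matrices (see Bekker and de Leeuw, 1987). Améndola et al. (2023) describe the second and third moments of polytree models. The closest work is that of Schkoda and Drton (2023), who test linear non-Gaussian models through rank constraints on cumulants. They prove sufficiency at orders two and three without latent variables, and give necessary conditions with them. Kotlarski (1967) shows that the distributions in a repeated-measurement model are unique, assuming that they exist. To our knowledge, no converse has been given for GIN.

We therefore ask: **if a distribution satisfies all the GIN conditions of a latent structure, to what extent must it follow that structure?** Our contributions are the following.

1. We describe the distributions that satisfy the GIN conditions of a causal cluster. Latent variables exist approximately for large clusters and exactly for infinite ones.
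2. For hierarchical models, we determine the exact cumulant order up to which GIN implies the model.
3. We show that the minimal tests behave very differently for one latent parent and for several.

The table gives the first cumulant order at which the tests can miss a departure from a pure cluster with $p$ latent parents and $n$ children. The last column assumes generic loadings and $n\ge6p$.

| | $p=1$ | $p\ge2$ |
|---|---|---|
| All GIN tests | $3,4,6,25,56,119,\dots$ for $n=2,3,4,\dots$ | $2^{n/p+O(\log n)}$ |
| Minimal tests | $4$ for every $n\ge3$ | $\Theta(n^2/p)$ |

Section 2 fixes notation. Section 3 treats one cluster, Section 4 hierarchical models, and Section 5 minimal tests. The proofs are in the Appendix.

## 2. Background

### 2.1 Notation

Variables are centered and have finite variance. A *form* is a homogeneous polynomial. For a random vector $X$, let $\varphi_X$ be its characteristic function and $\kappa_d^X(t)$ the $d$-th cumulant of $t^\top X$. This is a form of degree $d$ that encodes all joint cumulants of order $d$. Statements about it presuppose finite $d$-th moments. The vector $t_Y$ equals $t$ on the index set $Y$ and is zero elsewhere.

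### 2.2 Linear Acyclic Causal Models and the GIN Condition

A linear model on a directed acyclic graph is given by

$$V_v=\sum_{u\in\mathrm{Pa}(v)}\Lambda_{vu}V_u+\varepsilon_v,$$

where the noise terms are independent and have nonsingular covariance. Observed nodes are scalar. A latent node may be a vector, representing a set of latent variables whose internal structure is unspecified. The observed vector can be written as $X=\sum_vM_v\varepsilon_v$, so

$$\kappa_d^X(t)=\sum_vF_v(M_v^\top t)\quad\text{for some forms }F_v\text{ of degree }d.\tag{1}$$

For a scalar node, $F_v(x)=c_vx^d$.

**Definition 1 (GIN Condition).** Let $\mathbf Y,\mathbf Z$ be sets of observed variables. The pair $(\mathbf Z,\mathbf Y)$ satisfies GIN if the equation $\omega^\top\mathbb E[\mathbf Y\mathbf Z^\top]=0$ has a nonzero solution, and $\omega^\top\mathbf Y\perp\!\!\!\perp\mathbf Z$ for every solution.

This is the condition of Xie et al. (2024), with the quantifier made explicit as in Dai et al. (2022). We apply it to arbitrary distributions.

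## 3. What GIN Implies for a Causal Cluster

Fix loadings $a_1,\dots,a_n\in\mathbb R^p$ and put $P(t)=\sum_it_ia_i$. Let $W$ collect the variables outside the cluster. The *pure cluster model* is

$$X_i=a_i^\top L+\varepsilon_i,\qquad \varepsilon_1,\dots,\varepsilon_n,\ (L,W)\text{ mutually independent}.$$

Whenever $P(\omega)=0$, it implies

$$\omega^\top X\ \perp\!\!\!\perp\ \big(W,(X_i)_{i:\,\omega_i=0}\big).\tag{2}$$

The cumulant forms of $(X,W)$ in this model have the shape

$$F(P(t),w)+\sum_ic_it_i^d.\tag{3}$$

We call a form of this shape *standard*.

**Definition 2 (GIN Cluster).** Let the indices be partitioned into blocks $B_1,\dots,B_m$, where the loadings in each block are a basis of $\mathbb R^p$. A vector $\omega$ is *admissible* if $P(\omega)=0$ and $\omega$ vanishes on some block. We call $(X,W)$ a *GIN cluster* if (2) holds for every admissible $\omega$. We allow $m=\infty$, in which case $\omega$ has finite support.

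These requirements are GIN conditions of the model. Indeed, let $\mathbf Y$ be a part of the cluster that misses a block, and let $\mathbf Z$ consist of all the other variables. Then the equation in Definition 1 is $P(\omega)=0$. When $p=1$, the blocks are single indices and $m=n$.

### 3.1 Mathematical Characterization

**Theorem 1 (Characterization of One-Factor GIN Clusters).** Let $p=1$ and $n\ge5$, let $W$ be empty, and suppose that $\varphi_X$ has no zeros. Then $X$ is a GIN cluster if and only if there are functions $F,\psi_1,\dots,\psi_n$, vanishing at $0$, such that

$$\log\varphi_X(t)=F(P(t))+\sum_i\psi_i(t_i)$$

on each of the $2^n-n-2$ hyperplanes $\{P(t_Y)=0\}$ with $2\le|Y|\le n-1$.

The model implies this identity at every $t$. Thus GIN certifies it on an arrangement of hyperplanes and places no constraint elsewhere. This explains the last value in the definition

$$D(2)=3,\qquad D(3)=4,\qquad D(4)=6,\qquad D(m)=2^m-m-2\quad(m\ge5).$$

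**Proposition 1 (Cumulants of a GIN Cluster).** The form $\kappa_d^{(X,W)}$ of a GIN cluster is standard in each of the following cases:

(a) $p=1$, $m\ge3$ and $d<D(m)$;

(b) $p\ge1$, $m\ge5$ and $d\le2^{m-1}$.

### 3.2 Existence of the Latent Variables

The terms in (3) are not asserted to be cumulants of actual random variables. The next result supplies such variables. Define $U_j\in\mathbb R^p$ by $a_i^\top U_j=X_i$ for $i\in B_j$, and let $\sigma^2=\sup_{j,l}\mathbb E|U_j-U_l|^2$.

**Theorem 2 (Existence of Latent Variables).** Let $(X,W)$ be a GIN cluster with $\sigma<\infty$.

(a) Let $1\le k<m/2$, and let $i$ range over the indices outside the first $2k$ blocks. On an extension of the probability space, there are $L$ and $\varepsilon_i$ such that the $\varepsilon_i$ and $(L,W)$ are mutually independent and, for every $i$,
$$\mathbb E(X_i-a_i^\top L-\varepsilon_i)^2\le\sigma^2|a_i|^2/k.$$

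(b) If $m=\infty$, then $(X,W)$ follows the pure cluster model exactly.

The two parts parallel the finite and infinite de Finetti theorems (Diaconis and Freedman, 1980). We construct $L$ by averaging, as is usual in large factor models (Chamberlain and Rothschild, 1983).

## 4. Completeness of GIN for Latent Hierarchical Models

### 4.1 Structural Condition

**Definition 3 (Pure Child).** A scalar node $c$, observed or latent, is a *pure child* of $L$ if $L$ is its only parent and every proper descendant of $c$ has all its parents among $c$ and the descendants of $c$.

**Condition 1 ($m$-Fold Purity).** Each latent node, of dimension $p$ say, has $m$ disjoint groups of $p$ pure children, and its coefficient matrix to each group is invertible.

For a scalar latent variable, this asks for $m$ pure children. The other edges are unrestricted, so a latent variable may have observed parents and no observed children. The $2p$ pure children of Xie et al. (2024) correspond to $m=2$, although our notion of purity is stricter for a child that has descendants.

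### 4.2 The Order of Completeness

**Definition 4 (Completeness).** Let $X$ follow a linear model. GIN is *complete at order $d$* for this model if $\kappa_d^{X'}$ has the form (1), with the same $M_v$, for every random vector $X'$ that has the covariance matrix of $X$ and satisfies every GIN condition that $X$ satisfies.

No model is assumed for $X'$.

**Theorem 3 (Completeness of GIN).** Suppose that Condition 1 holds with $m\ge2$.

(a) If all latent nodes are scalar, GIN is complete at every order $d<D(m)$.

(b) For latent nodes of any dimension and $m\ge5$, GIN is complete at every order $d\le2^{m-1}$.

We next show that these orders are close to optimal, and exactly optimal in (a).

**Theorem 4 (Sharpness).** Let $X$ follow a linear model with scalar nodes and non-Gaussian noise terms having finite moments. Let $L$ be a set of $p$ latent variables whose children outside $L$ are $n$ childless observed variables $X_i=a_i^\top L+\varepsilon_i$. Assume that:

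- any $p$ of the $a_i$ are linearly independent;
- each member of $L$ has nonzero total effect on each $X_i$;
- each $\varepsilon_i$ has a density with Lipschitz logarithm, such as a Laplace density.

Put $d=D(n)$ if $p=1$ and $n\ge2$, and $d=\lceil n2^{n/p}\rceil$ if $p\ge2$ and $n\ge2p+2$. Then some $X'$ has the same moments as $X$ below order $d$ and satisfies exactly the same GIN conditions, while $\kappa_d^{X'}$ is not of the form (1). If $n\ge3$, it is not of that form for any edge coefficients that reproduce the covariance matrix.

**Example 1.** Consider a latent root with $m$ latent children, each having $m$ observed children. For $m=3$, this is the structure found in the multitasking and mental ability studies of Xie et al. (2024). GIN then certifies the third cumulants but can miss a violation in the fourth. For $m=4$ it certifies all orders up to $5$, and for $m=5$ all orders up to $24$.

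## 5. Minimal GIN Tests

To find a cluster with $p$ latent parents, and to check the purity of a large one, Xie et al. (2024, Theorem 4 and Lemma 1) use sets $\mathbf Y$ of size $p+1$. In this section, any $p$ loadings are linearly independent. A vector $\omega\in\ker P$ is *minimal* if it has exactly $p+1$ nonzero entries. We say that $(X,W)$ *passes the minimal tests* if (2) holds for all such vectors.

**Example 2 (A Common Sign).** Let $S=\pm1$ be a random sign with $\mathbb E[LS]\ne0$. Let $\eta_1,\eta_2,\dots$ be i.i.d., centered, skewed, and independent of $(L,S,W)$. Put

$$X_i=L+S\eta_i.$$

Since $\eta_i-\eta_k$ is symmetric, $X_i-X_k=S(\eta_i-\eta_k)$ is independent of $(L,S,W)$ and the other indicators jointly. So all minimal tests pass, and the covariance matrix is that of a one-factor model with equal loadings. However, direct expansion gives

$$\mathrm{cum}(X_1,X_1,X_1,X_2)-\mathrm{cum}(X_1,X_1,X_2,X_2)=\mathbb E[\eta_1^3]\,\mathbb E[LS]\ne0,$$

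whereas this difference is zero in the one-factor model. The tests have missed $S$, a second common cause of every indicator.

Algebraically, the example reflects the cancellation property of odd power sums (Pragacz, 1991). With two or more latent parents, this obstruction disappears.

**Theorem 5 (Completeness of Minimal Tests).** For $p=1$ and every $n\ge3$, the minimal tests force standard cumulants at orders two and three, but not at order four.

For $p\ge2$, there is a Lebesgue null set of $(2p+1)$-tuples of loadings, empty when $p=2$, such that the following hold whenever no $2p+1$ of the loadings form a tuple in it.

(a) If $(X,W)$ passes the minimal tests and $n\ge4p+2+6\sqrt{pd}$, then $\kappa_d^{(X,W)}$ is standard.

(b) If $n\ge2p+2$, some distribution with the covariance of a pure cluster model passes the minimal tests and has a nonstandard cumulant form of order at most $9n^2/p$.

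(c) Let $n=\infty$, let $\sigma<\infty$ for some partition into blocks, and let each variable $V$ satisfy $\mathbb E\exp(c|V|)<\infty$ for some $c>0$. Then the minimal tests imply the pure cluster model.

Statements (a) and (c) also hold for $p=1$ if the contrasts $X_i/a_i+X_k/a_k-2X_l/a_l$ are tested in addition.

## 6. Conclusion

GIN conditions verify a precisely delimited part of the model that they presuppose, and this part grows exponentially with the number of pure children. For one-factor clusters, tests on pairs do not benefit from this growth, so a check of the model should also include triples.

Our results concern population distributions and say nothing about finite-sample power. For $p\ge2$, the exact orders remain open. We also do not know whether the null set in Theorem 5 is needed for $p\ge3$.

## Appendix: Proofs

We use three published results.

**Darmois–Skitovich Theorem** (Kagan et al., 1973). If $\varepsilon_1,\dots,\varepsilon_k$ are independent and non-Gaussian, and $\sum\alpha_i\varepsilon_i$ is independent of $\sum\beta_i\varepsilon_i$, then $\alpha_i\beta_i=0$ for all $i$.

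**Multiplicity Bound** (Dvir et al., 2009, Lemma 8). The orders of vanishing of a nonzero polynomial $h$ on $\mathbb R^p$ at the points of $\{0,1\}^p$ sum to at most $2^{p-1}\deg h$.

**Local Lemma for Subspaces** (Ambainis et al., 2012). Let $V$ be a finite-dimensional complex space, and put $\rho(U)=\dim U/\dim V$. Let finitely many subspaces $U_Y$ satisfy $\rho(U_Y)\ge1-q$. Suppose that each $Y$ has at most $\nu$ neighbors, itself included, and that $\rho(U_Y\cap U)=\rho(U_Y)\rho(U)$ for every intersection $U$ of subspaces indexed by non-neighbors. If $\mathrm e\,q\nu\le1$, then $\bigcap_YU_Y\ne0$.

Let $\Omega$ be the set of tested vectors, closed under scaling. In all cases below, it spans $\ker P$. A function $K$ with $K(0)=0$ is a *solution* if

$$K(\omega+u)=K(\omega)+K(u)\tag{4}$$

whenever $\omega\in\Omega$ and $u$ have disjoint supports. It follows from (2) that $\kappa_d^X$ is a solution, as is $\log\varphi_X$ when defined. A polynomial is an *invariant* if $K(\omega+u)=K(u)$ for all such pairs. We also use the property

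$$\sum_ic_i\omega_i^j=0\ \text{ for all }\omega\in\Omega\quad\Longrightarrow\quad c=0.\tag{$*_j$}$$

When $p=1$, we rescale the variables so that all $a_i=1$.

**Lemma 1.** (i) A standard invariant of degree $j$ is a polynomial in $P(t)$, provided that $j\le1$ or $(*_j)$ holds.

(ii) Suppose that all solutions that are forms of degree at most $d$ are standard, and that $(*_j)$ holds for $2\le j<d$. If (2) holds on $\Omega$, then $\kappa_d^{(X,W)}$ is standard.

*Proof.* (i) An invariant form of positive degree vanishes on $\Omega$. For $j=1$, it therefore vanishes on $\ker P$. For $j\ge2$, its coefficients $c_i$ in (3) vanish by $(*_j)$.

(ii) We have $\kappa_d(\omega+u,w)=\kappa_d(\omega,0)+\kappa_d(u,w)$. Expand in monomials of $w$. The constant term is a solution. Every other coefficient is an invariant form of degree below $d$, and so is either constant or a solution. Apply (i). ∎

### Proof of Theorem 1

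Here $\Omega$ consists of the admissible vectors. Let $b_j(x)$ be the vector supported on $B_j$ with $P(b_j(x))=x$.

**Lemma 2.** Let $K$ be a $C^1$ solution. Suppose that $m\ge5$, or that $p=1$, $m=4$ and $K$ is a form of degree $d\in\{2,3,4,5\}$. Then

$$K(t)=F(P(t))+\sum_i\psi_i(t_i)+R(t),$$

where $F$ and the $\psi_i$ vanish at $0$, and $R(t)=0$ whenever $P(t_Y)=0$ for a set $Y$ that contains two blocks and is disjoint from a third. If $K$ is a form of degree $d$, so are $F$, $\psi_i$ and $R$.

*Proof.* For $u,v$ with disjoint supports, put $\Delta(u,v)=K(u+v)-K(u)-K(v)$.

*Step 1: exchange.* If $u$ and $v$ both vanish on two blocks $B_j,B_k$, then

$$\Delta(u,v)=\Delta(b_j(P(u)),v).\tag{5}$$

To see this, put $x=P(u)$. Both $u-b_k(x)$ and $b_j(x)-b_k(x)$ are admissible. Applying (4) to $u+b_j(x)-b_k(x)+v$ in two ways gives

$$K(u-b_k(x))+K(b_j(x)+v)=K(b_j(x)-b_k(x))+K(u+v).$$

Subtracting the same identity with $v=0$ gives (5).

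Since $m\ge4$, we can use (5) to change either index in $\beta(x,y)=\Delta(b_j(x),b_k(y))$. Hence $\beta$ does not depend on the pair $j\ne k$. In particular, it is symmetric.

*Step 2: there is an $F$ with $\beta(x,y)=F(x+y)-F(x)-F(y)$.* Suppose first that $m\ge5$. By definition,

$$\Delta(u,v)+\Delta(u+v,r)=\Delta(v,r)+\Delta(u,v+r).$$

Take $u=b_1(x)$, $v=b_2(y)$, $r=b_3(z)$, and apply (5) with $B_4,B_5$. This gives the classical cocycle equation (see Jessen et al., 1968)

$$\beta(x,y)+\beta(x+y,z)=\beta(y,z)+\beta(x,y+z).$$

Let $g(x)=\nabla_z\beta(x,z)|_{z=0}$. Differentiating at $z=0$ gives $\nabla_y\beta(x,y)=g(x+y)-g(y)$. By symmetry, $\nabla_x\beta(x,y)=g(x+y)-g(x)$. Integrating the derivative of $s\mapsto\beta(sx,sy)$ shows that $F(x)=\int_0^1x^\top g(sx)\,ds$ works.

Now suppose that $p=1$ and $m=4$. Subtracting pure powers, we may assume that $K$ vanishes on the axes. If $x+y+z=0$, two applications of (4) give

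$$K(x,y,z,0)=K(x,y,z,-z)=\beta(x,y)+\beta(z,-z).$$

Similarly, $K(x,y,z,0)=\beta(y,z)+\beta(x,-x)$. So $K(x,y,z,0)$ is a symmetric form on the plane $x+y+z=0$. Such forms are polynomials in $xy+yz+zx$ and $xyz$. In each degree $2\le d\le5$, they are therefore multiples of $x^d+y^d+z^d$. It follows that $\beta(x,y)=\lambda(x^d+y^d)+\lambda'(x+y)^d$. Finally, $\beta(x,0)=0$ gives $\lambda'=-\lambda$, so $F(x)=-\lambda x^d$ works.

*Step 3: the remainder vanishes on sparse vectors.* Choose the $\psi_i$ so that $R=K-F\circ P-\sum_i\psi_i(t_i)$ vanishes on the axes. Then $R$ is a solution with $\beta=0$. From now on, $\Delta$ refers to $R$.

Suppose that $v$ is supported in one block and that $u,v$ vanish on two other blocks. Then (5) gives $\Delta(u,v)=\beta(P(u),P(v))=0$. Removing one coordinate at a time, we conclude that $R(t)=0$ whenever $t$ vanishes on two blocks.

*Step 4.* Let $\omega$ be admissible, vanishing on $B_m$ say, and write $\omega_{B_1}=b_1(x)$. By (4) and Step 3,

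$$R(\omega)=R(\omega-b_m(x))=R(b_1(x)-b_m(x))+R(\omega-b_1(x))=0.$$

For $t$ and $Y$ as in the statement, $t_Y$ is admissible and $t-t_Y$ vanishes on two blocks. Hence $R(t)=0$. ∎

The "only if" part of Theorem 1 is Lemma 2 applied to the continuous logarithm of $\varphi_X$.

For the "if" part, let $\omega\ne0$ be admissible with support $Y$, and let $u$ vanish on $Y$. The points $s\omega+u$, $s\omega$ and $u$ all lie on $\{P(t_Y)=0\}$. The assumed formula then gives $\varphi_X(s\omega+u)=\varphi_X(s\omega)\varphi_X(u)$, which is (2). ∎

### Proof of Proposition 1

**Lemma 3.** Let $H(x,t)$ be a nonzero polynomial, where $x\in\mathbb R^p$ and $t$ is indexed by $B_1\cup\dots\cup B_k$.

(i) If $H(-P(t_S),t)\equiv0$ for every index set $S$, then $\deg_xH\ge2^k$.

(ii) If this holds for every $S$ that contains a block, then $\deg_xH\ge2^k-1$.

*Proof.* Both claims are immediate for $k=0$. Let $k\ge1$. Fix the coordinates in $B_k$ at nonzero values for which $H$ remains nonzero, and call the other coordinates $t'$. Choose a monomial in $t'$ of least degree $r$ whose coefficient $h(x)$ is nonzero. For $T\subseteq B_k$, let $\mu_T$ be the order of vanishing of $h$ at $z_T=-P(t_T)$.

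Let $H_T$ be the homogeneous part of $H(z_T+y,t')$ of total degree $\mu_T+r$ in $(y,t')$. It is nonzero. All its terms have degree at least $r$ in $t'$, so $\deg_yH_T\le\mu_T$. If the hypothesis holds for $S'\cup T$, with $S'$ in the first $k-1$ blocks, then $H(z_T+y,t')$ vanishes on the linear subspace $y=-P(t'_{S'})$. Hence so does $H_T$.

By induction, $\mu_T\ge2^{k-1}$ for all $T$ in case (i). In case (ii), $\mu_T\ge2^{k-1}-1$ for all $T$, and $\mu_{B_k}\ge2^{k-1}$.

The $z_T$ are the image of $\{0,1\}^p$ under an invertible linear map. The Multiplicity Bound gives $\deg h\ge2^k$ in case (i), and $\deg h>2^k-2$ in case (ii). ∎

We verify the hypotheses of Lemma 1(ii), starting with $(*_j)$. Let $m\ge4$ and $j\ge2$, and put $f_l(x)=\sum_ic_ib_l(x)_i^j$. The admissible vector $b_1(x)+b_2(y)+b_3(-x-y)$ gives

$$f_1(x)+f_2(y)+f_3(-x-y)=0.$$

Differentiating in $x$ and in $y$ shows that $f_3$ has zero Hessian. So $c$ vanishes on $B_3$, and likewise on every block. For $p=1$ and $m=3$, only $(*_2)$ is needed. It follows from $c_i+c_k=0$ for all $i\ne k$.

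Now let $K$ be a solution that is a form of degree $d\ge2$. (Linear forms are always standard.)

(a) For $m\ge4$, the remainder $R$ in Lemma 2 vanishes on $2^m-m-2>d$ distinct hyperplanes, so it is zero.

For $m=3$, let $\kappa$ be the symmetric tensor of $K$, and let $i,j,k$ be distinct. In degree two, (4) gives $\kappa_{ik}=\kappa_{jk}$. In degree three, it gives $\kappa_{ikk}=\kappa_{jkk}=:\alpha_k$ and $\alpha_i+\alpha_j=2\kappa_{123}$. In both cases, all off-diagonal entries are equal, so $K$ is standard.

(b) Suppose that $R\ne0$. Fix the coordinates in $B_{m-1}$ so that $R$ stays nonzero. Apply Lemma 3(ii) with $x=P(t_{B_m})$ and $k=m-2$. It shows that some monomial in the variables of $B_m$, of degree at least $2^{m-2}-1$, has a nonzero coefficient $R_{m-1}$ in $R$.

The polynomial $R_{m-1}$ involves the first $m-1$ blocks. It vanishes whenever $P(t_Y)=0$ for a set $Y$ of their indices that contains two blocks. By Lemma 3(ii), it has a monomial in $B_{m-1}$ of degree at least $2^{m-2}-1$. The coefficient of that monomial has the same vanishing property for $m-2$ blocks. Continuing in this way,

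$$d\ge(2^{m-2}-1)+\sum_{k=1}^{m-2}(2^k-1)=3\cdot2^{m-2}-m-1>2^{m-1},$$

since $m\ge5$. This is a contradiction. ∎

### Proof of Theorem 2

Let $\bar U_J$ be the average of $U_j$ over a set $J$ of blocks. Each coordinate of $U_j-U_l$ equals $\omega^\top X$ for an admissible $\omega$. So differences over disjoint pairs of blocks are uncorrelated, and

$$\mathbb E|\bar U_J-\bar U_{J'}|^2\le\sigma^2/k\qquad\text{for disjoint }J,J'\text{ of size }k.\tag{6}$$

(a) Let $L$ and $L'$ be the averages over the first $k$ and the next $k$ blocks. Number the remaining variables $X_1,X_2,\dots$, and put $T_i=(L,W,X_1,\dots,X_i)$. By (2), $R_i=X_i-a_i^\top L'$ is independent of $T_{i-1}$.

Draw $\varepsilon_i$ from the conditional law of $R_i$ given $T_i$, using a fresh independent uniform variable $\xi_i$. Then $(T_i,\varepsilon_i)$ has the law of $(T_i,R_i)$. Consequently, $\varepsilon_i$ is independent of $(T_{i-1},\xi_1,\dots,\xi_{i-1})$, and hence of $(L,W,\varepsilon_1,\dots,\varepsilon_{i-1})$. This gives mutual independence. Also, $X_i-a_i^\top L-\varepsilon_i$ has the law of $a_i^\top(L'-L)$, so (6) gives the bound.

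(b) Let $J,J'$ have sizes $k,l$. Compare both with a set of $kl$ further blocks, split into groups of size $k$ or $l$. By (6),

$$\|\bar U_J-\bar U_{J'}\|_{L^2}\le\sigma/\sqrt k+\sigma/\sqrt l.$$

So $\bar U_J$ converges in $L^2$ to a single limit $L$ as $|J|\to\infty$. Put $\varepsilon_i=X_i-a_i^\top L$.

Given a finite index set $I\not\ni i$, choose disjoint $J,J'$ whose blocks avoid $I\cup\{i\}$. By (2), $X_i-a_i^\top\bar U_J$ is independent of $(\bar U_{J'},W,X_I)$. In the limit, $\varepsilon_i$ is independent of $(L,W,X_I)$, and hence of $(L,W,\varepsilon_I)$. ∎

### Proof of Theorem 3

For $m=2$, the claim concerns only the covariance matrix, so let $m\ge3$. Call a form $K$ *compatible* with a model if $K(\omega+u)=K(\omega)+K(u)$ whenever $(\mathbf Z,\mathbf Y)$ satisfies GIN in the model, $\omega$ solves the equation in Definition 1, and $u$ is supported on $\mathbf Z$. The form $\kappa_d^{X'}$ is compatible.

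We show that every compatible form of degree $d$ has the shape (1), by induction on the number of nodes. In the induction, observed nodes may be vectors, and $\mathbf Y,\mathbf Z$ are sets of nodes. The case of one node is trivial.

*Case 1: some observed node $v$ has no children and no latent parents.* Let $\mathbf Y=\{v\}\cup\mathrm{Pa}(v)$, and let $\mathbf Z$ consist of all observed nodes except $v$. The combinations of $\mathbf Y$ that are uncorrelated with $\mathbf Z$ are exactly the linear functions of $\varepsilon_v$. So GIN holds.

Each $t$ can be written as $\omega+u$, where $\omega^\top\mathbf Y=t_v^\top\varepsilon_v$ and $u$ is supported on $\mathbf Z$. Then $K(t)=F_v(t_v)+K(u)$ for a form $F_v$. The restriction of $K$ to $\mathbf Z$ is compatible with the model without $v$, and that model satisfies Condition 1. Since $M_v^\top t=t_v$, and $M_z^\top t=M_z^\top u$ for $z\ne v$, induction gives (1).

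*Case 2: there is no such node.* Then some node is latent. Let $L$ be the last latent node in a causal order. Its pure children are observed. They are also childless, since otherwise one of their descendants would fall under Case 1.

Take the $m$ groups of Condition 1 as blocks, and let $W$ consist of the other observed nodes. These variables follow the pure cluster model. Compatibility therefore gives $K(\omega+u,w)=K(\omega,0)+K(u,w)$ for admissible $\omega$ and disjointly supported $u$. The proof of Proposition 1 used only this identity, so

$$K(t,w)=F(P(t),w)+\sum_ic_it_i^d.$$

Delete the blocks and declare $L$ observed. The reduced model satisfies Condition 1. We claim that $F$ is compatible with it.

Let $(\mathbf Z,\mathbf Y)$ satisfy GIN in the reduced model. Following the surrogate idea of Xie et al. (2024), replace $L$ by $B_1$ in $\mathbf Y$ and by $B_2$ in $\mathbf Z$, wherever it occurs. On each side, this applies an invertible linear map and adds a separate independent noise vector. So the new pair satisfies GIN in the original model. Coefficient vectors $\omega=(x,w)$ and $u=(y,w')$ correspond to $(b_1(x),w)$ and $(b_2(y),w')$. In the resulting identity for $K$, the pure powers cancel because the two blocks are disjoint. What remains is $F(\omega+u)=F(\omega)+F(u)$, which proves the claim.

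Finally,

$$\sum_it_iX_i+w^\top W=P(t)^\top L+w^\top W+\sum_it_i\varepsilon_i.$$

So (1) for $F$ in the reduced model gives (1) for $K$. ∎

### Proof of Theorem 4

Let $C$ be the set of the $n$ children. For $Y\subseteq C$, put $V_Y=\{t\in\mathbb R^C:P(t_Y)=0\}$.

*Step 1: a nonstandard form $G$ of degree $d$.* For $p=1$, take

$$G=\begin{cases}t_1^2t_2,&n=2,\\ t_1(t_1+t_2)(t_1+t_3)(t_2+t_3),&n=3,\\ \big(P(t)^3-\sum_it_i^3\big)^2,&n=4,\\ \prod_{2\le|Y|\le n-1}P(t_Y),&n\ge5.\end{cases}$$

Each of these vanishes on the axes and lacks the monomial $t_1t_2^{d-1}$. The only standard form with both properties is zero.

For $p\ge2$, the subspaces $V_Y$ with $p<|Y|<n$ have codimension $p$, and there are fewer than $2^n$ of them. The dimension of the space of forms of degree $d$ on $\mathbb R^n$, divided by the corresponding dimension on $V_Y$, is

$$\prod_{r=1}^p\frac{d+n-r}{n-r}>(d/n)^p\ge2^n.$$

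So some form $G\ne0$ vanishes on all these subspaces. Since $n\ge2p+2$, it vanishes at every vector with at most $p+1$ nonzero entries.

Suppose that $G$ were standard. Mixed derivatives on a set of $p+1$ coordinates would give $a_i^\top\nabla^2F\,a_k=0$ for distinct $i,k$ in that set. Any $p$ loadings form a basis, so $\nabla^2F=0$. Then $F=0$ and all $c_i=0$, a contradiction.

Except when $(p,n)=(1,4)$, the form $G$ thus vanishes on every $V_Y$ with $p<|Y|<n$.

*Step 2: perturbing the noise.* Let $h(t)=G(\mathrm it)\hat g(t)$, where $g$ is a smooth density with compact support and $\hat g$ is its Fourier transform. For $(p,n)=(1,4)$, take instead

$$h=q^2,\qquad q(t)=\sin P(t)-\sum_i\sin t_i.$$

In either case, $h$ is the Fourier transform of a compactly supported real signed measure $\mu$ of total mass zero. Moreover, $h=cG+o(|t|^d)$ at the origin, with $c\ne0$.

Let $f$ be the joint density of $\varepsilon_C$. Since $\log f$ is Lipschitz, $|f*\mu|$ is at most a constant multiple of $f$. So $f+\delta f*\mu$ is a density with finite moments for small $\delta>0$. Give $\varepsilon_C$ this density, keeping it independent of the other noise terms. The resulting observed vector satisfies

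$$\varphi_{X'}(t)=\varphi_X(t)\,\big(1+\delta h(t_C)\big).$$

Cumulants below order $d$ are unchanged, and $\kappa_d$ changes by a nonzero multiple of $G(t_C)$. On the coordinates in $C$, every form (1) is standard. Hence $\kappa_d^{X'}$ is not of the form (1).

*Step 3: the GIN conditions are unchanged.* There are finitely many pairs $(\mathbf Z,\mathbf Y)$, so the violated conditions stay violated for small $\delta$.

Suppose that $\omega^\top X\perp\!\!\!\perp\mathbf Z$, and let $u$ be supported on $\mathbf Z$. It suffices to show that

$$1+\delta h(\omega_C+u_C)=\big(1+\delta h(\omega_C)\big)\big(1+\delta h(u_C)\big).\tag{7}$$

This is clear if $\omega_C=0$ or $u_C=0$. Otherwise, take any $i$ in the support of $u_C$. The variable $X_i$ contains $\varepsilon_i$ and the noise terms of all members of $L$. By the Darmois–Skitovich Theorem, $\omega^\top X$ contains none of them. So $\omega_i=0$ and $P(\omega_C)=0$.

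Hence the support $Y$ of $\omega_C$ satisfies $p<|Y|<n$, and all three arguments in (7) lie in $V_Y$. Outside the exceptional case, $h$ vanishes there.

For $(p,n)=(1,4)$, we have $q(\omega_C+u_C)=q(\omega_C)+q(u_C)$. The first summand vanishes if $|Y|=2$, and the second vanishes if $|Y|=3$. So (7) holds again.

*Step 4: other coefficients.* Let $n\ge3$, so that $n\ge2p+1$. For disjoint subsets of $C$ of sizes $p+1$ and $p$, the cross-covariance matrix has rank $p$. In any model on the graph with this covariance, its left kernel is therefore the space of linear relations among the $p+1$ loadings. These relations span $\ker P$. So $\ker P$, and with it the space of standard forms, is the same for all such models. ∎

### Proof of Theorem 5

Here $\Omega$ consists of the multiples of the minimal vectors. In Lemmas 4 and 5, when $p=1$, it also contains the multiples of $e_i+e_k-2e_l$ for distinct $i,k,l$.

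**Lemma 4.** On $2p+1$ indices, $(*_j)$ holds for all $j\ge2$ if $p\le2$. For $p\ge3$, this is true outside a null set of loadings.

*Proof.* Let $j$ be even. Some $p+1$ of the $c_i$ are all nonnegative or all nonpositive, and their minimal test forces them to vanish. Testing $p$ of them together with any other index gives $c=0$.

Let $j\ge3$ be odd. For $p=1$, the pairs force all $c_i$ to be equal, and a triple then gives $(2-2^j)c_i=0$.

For $p=2$, write $[ik]=\det(a_i,a_k)$. The test on $i<k<l$ gives

$$c_i[kl]^j-c_k[il]^j+c_l[ik]^j=0.$$

After sign changes, the four equations on four indices have a skew-symmetric matrix with Pfaffian

$$([12][34])^j-([13][24])^j+([14][23])^j.$$

By the Plücker relation, this is $x^j+y^j+z^j$ for nonzero reals with $x+y+z=0$. Two of these numbers have the same sign, and the absolute value of the third is the sum of theirs. So the Pfaffian is nonzero, and $c=0$.

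For $p\ge3$, write the minimal vectors using signed $p\times p$ minors. Then $(*_j)$ says that a matrix with entries polynomial in the loadings has full column rank. It suffices to find one tuple, not necessarily in general position, where it does.

Take the $p$ unit vectors. Cover $\{1,\dots,p\}$ by $\lceil p/2\rceil$ pairs $\{k,l\}$, and add $e_k\pm e_l$ for each pair. Testing three of the four vectors in such a plane, together with the other $p-2$ unit vectors, gives the equations of the case $p=2$. So $c$ vanishes on all these vectors. If $p$ is even, add the zero vector as the last loading. Its test with the unit vectors kills the last $c_i$. The required null set is the union of the exceptional sets over $j$. ∎

**Lemma 5.** Suppose that the conclusion of Lemma 4 holds for every $2p+1$ indices. If $n\ge4p+2+6\sqrt{pd}$, then every solution $K$ that is a form of degree $d$ is standard.

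*Proof.* We use induction on $d$. The case $d=1$ is trivial.

*Step 1: a nonzero invariant form of degree at most $r$ in each variable has total degree at most $pr(r+1)/2$.* This is an exclusion argument of the kind familiar from wheel conditions (Feigin et al., 2003).

Choose a monomial $t^\alpha$ of the form that maximizes $\sum_i\alpha_i^2$. Suppose that $\alpha$ takes the same positive value on a set $Y$ of $p+1$ indices. Substitute $t_Y=s\omega$, with $\omega$ minimal and supported on $Y$. By invariance, $t^\alpha$ must cancel against another monomial that agrees with it outside $Y$ and has the same total degree on $Y$. That monomial has a larger sum of squares, which is impossible. So each positive exponent occurs at most $p$ times in $\alpha$, and the bound follows.

*Step 2: $\partial_\omega\partial_{\omega'}K=0$ for $\omega,\omega'\in\ker P$ with disjoint supports.* Each vector in $\ker P$ is a combination of minimal vectors within its support. So we may take $\omega,\omega'$ minimal. For $d=2$, the claim is (4). Let $d\ge3$, and let $r$ be the largest integer strictly below $\sqrt{d/(9p)}$.

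Fix $i$ and write $K=\sum_kt_i^kK_k$. For $k>r$, the form $K_k$ is an invariant of degree $d-k$ in $n-1$ variables, and

$$6\sqrt{p(d-k)}\le6\sqrt{pd}-3k\sqrt{p/d}\le6\sqrt{pd}-1.$$

By induction and Lemma 1(i), $K_k$ is a polynomial in $\sum_{l\ne i}t_la_l$. At least one of $\omega,\omega'$ vanishes at $i$, and differentiation along that vector kills $K_k$. Hence $H=\partial_\omega\partial_{\omega'}K$ has degree at most $r$ in every variable.

Expand $H$ in the $2p+2$ variables of the two supports. Its coefficients are invariants in the remaining variables, because they are combinations of coefficients of nonconstant monomials in the same expansion of $K$. If $H\ne0$, Step 1 gives

$$d\le2+(2p+2)r+pr(r+1)/2.$$

The right side is $2$ if $r=0$, and at most $7pr^2<d$ otherwise. So $H=0$.

*Step 3: separating the variables.* For a set $B$ of $p$ indices and $i\notin B$, let $\omega^{i,B}$ be the minimal vector on $B\cup\{i\}$ whose $i$-th entry is $1$. For disjoint such sets $B,B'$, put

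$$Q_i=\partial_{\omega^{i,B}}\partial_{\omega^{i,B'}}K.$$

Replacing one index of $B$ by an unused index changes $\omega^{i,B}$ by a vector of $\ker P$ supported outside $B'\cup\{i\}$. By Step 2, this leaves $Q_i$ unchanged. The same holds for $B'$. So $Q_i$ does not depend on $B,B'$.

If a minimal vector $\omega$ vanishes at $i$, we may choose $B,B'$ outside its support, and Step 2 gives $\partial_\omega Q_i=0$. Therefore $Q_i=q_i(t_i,P(t))$ for a polynomial $q_i$.

For arbitrary minimal $\omega,\omega'$, choose $B,B'$ outside both supports, using $n\ge4p+2$. Then $\omega=\sum_i\omega_i\omega^{i,B}$ and $\omega'=\sum_i\omega'_i\omega^{i,B'}$, with the sums taken over the supports. By Step 2,

$$\partial_\omega\partial_{\omega'}K=\sum_i\omega_i\omega'_iQ_i.$$

Let $\Phi_i$ be a second antiderivative of $q_i$ in its first argument. Then $K-\sum_i\Phi_i(t_i,P(t))$ is affine along $\ker P$. It follows that, for some polynomials $F$ and $F_{ij}$,

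$$K(t)=F(P(t))+\sum_i\sum_{j\ge1}t_i^jF_{ij}(P(t)).$$

*Step 4.* Insert this expression in (4), with $s\omega$ in place of $\omega$, and compare powers of $s$. Since $x=P(u)$ is arbitrary,

$$\sum_i\omega_i^j\big(F_{ij}(x)-F_{ij}(0)\big)=0\qquad(\omega\in\Omega,\ j\ge1).$$

For $j\ge2$, property $(*_j)$ shows that $F_{ij}$ is constant. For $j=1$, we get $F_{i1}(x)-F_{i1}(0)=a_i^\top g(x)$ for a polynomial map $g$, and these terms contribute $P(t)^\top g(P(t))$ to $K$. So $K$ is a polynomial in $P(t)$ plus univariate polynomials. Taking the part of degree $d$ shows that it is standard. ∎

We now complete the proof of the theorem. For $p=1$ without the additional contrasts, any three indices form a GIN cluster. By Proposition 1(a), their cumulants of orders two and three are standard. The form $F$ is the same for all triples, since any two indices determine it. Example 2 gives the failure at order four.

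(a) This follows from Lemmas 4, 5 and 1(ii).

(b) Let $N=\lceil9n/p\rceil$, and let $V$ be the space of complex polynomials of degree below $N$ in each variable. It is a tensor product with one factor per variable. For $|Y|=p+1$, let $U_Y$ consist of the polynomials that vanish on $V_Y$.

On $V_Y$, the vector $t_Y$ runs over a line. Vanishing on this line imposes at most $(p+1)N$ conditions on the $N^{p+1}$-dimensional factor belonging to $Y$. Constraints on disjoint sets of variables act on different factors, so their relative dimensions multiply. In the Local Lemma we may therefore take $q=(p+1)/N^p$ and $\nu\le(p+1)n^p/p!$. Using $p!\ge\mathrm e(p/\mathrm e)^p$ and $(p+1)^2\le3^p$, we obtain

$$\mathrm e\,q\nu\le\Big(\frac{3\mathrm en}{pN}\Big)^p\le1.$$

So a nonzero polynomial in $V$ vanishes on all these $V_Y$. The real or imaginary part of one of its homogeneous components is a real form $G\ne0$ with the same property. Its degree is at most $n(N-1)\le9n^2/p$.

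The form $G$ vanishes at every vector with at most $p+1$ nonzero entries. So it has degree at least three, and it is nonstandard by the argument in Step 1 of the proof of Theorem 4. Apply Step 2 of that proof to a pure cluster with Laplace noise. The characteristic function is unchanged on each $V_Y$, so the minimal tests still pass.

(c) By (a), the cumulant forms of every order are standard on every finite set of indices. Let $\omega\in\ker P$ and $u$ have finite, disjoint supports. Then all mixed cumulants of $\omega^\top X$ and $u^\top X+w^\top W$ vanish. Their joint moment generating function is finite near zero, so they are independent. Since $u$ and $w$ are arbitrary, (2) holds. Thus $(X,W)$ is a GIN cluster, and Theorem 2(b) applies. ∎

## References

- J. Adams, N. R. Hansen, and K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.
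- A. Ambainis, J. Kempe, and O. Sattath. A quantum Lovász local lemma. *Journal of the ACM*, 59, 2012.
- C. Améndola, M. Drton, A. Grosdos, R. Homs, and E. Robeva. Third-order moment varieties of linear non-Gaussian graphical models. *Information and Inference*, 12, 2023.
- P. A. Bekker and J. de Leeuw. The rank of reduced dispersion matrices. *Psychometrika*, 52, 1987.
- R. Cai, F. Xie, C. Glymour, Z. Hao, and K. Zhang. Triad constraints for learning causal structure of latent variables. *NeurIPS*, 2019.
- G. Chamberlain and M. Rothschild. Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica*, 51, 1983.
- H. Dai, P. Spirtes, and K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*, 2022.
- H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.
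- P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8, 1980.
- Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *FOCS*, 2009. Lemma numbering follows arXiv:0901.2529.
- B. Feigin, M. Jimbo, T. Miwa, and E. Mukhin. Symmetric polynomials vanishing on the shifted diagonals and Macdonald polynomials. *International Mathematics Research Notices*, 2003.
- B. Jessen, J. Karpf, and A. Thorup. Some functional equations in groups and rings. *Mathematica Scandinavica*, 22, 1968.
- A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 1967.
- P. Pragacz. Algebro-geometric applications of Schur S- and Q-polynomials. *Lecture Notes in Mathematics*, 1478, 1991.
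- D. Schkoda and M. Drton. Goodness-of-fit tests for linear non-Gaussian structural equation models. arXiv:2311.04585, 2023.
- R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 7, 2006.
- S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.
- F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, and K. Zhang. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.
- F. Xie, B. Huang, Z. Chen, R. Cai, C. Glymour, Z. Geng, and K. Zhang. Generalized independent noise condition for estimating causal structure with latent variables. *JMLR*, 25, 2024.
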